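# Bayes-Optimal Recovery of Spectrally Sparse Signals from Shallow Modulated Sampling Schemes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Modulated sampling schemes, such as the Nyquist Folding Receiver, are usually regarded as a compromise between uniform and random sampling. We show that they reach the information-theoretic limit with a polynomial-time decoder. The signal has independent random Fourier coefficients in a fixed number of Nyquist zones, which are separated by arbitrarily narrow guard bands. The clock is any deterministic clock whose modulation is sufficiently shallow and produces no spectral lines. We determine the limiting minimum mean-square error at all but countably many noise levels, and we prove that message passing attains it. In particular, $K$ instantaneous samples allow the stable recovery of $(1-\varepsilon)K$ tones at unknown locations. The reason is that structured aliasing acts as spatial coupling. Explicit clocks with the required properties are given.**

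## I. INTRODUCTION

A uniform sub-Nyquist sampler folds all Nyquist zones onto one another, and the zone of a tone is lost. The Nyquist Folding Receiver (NYFR) [2] applies a narrow-band phase modulation to the sample clock, so that each zone folds differently. Maleh and Fudge [1] studied this scheme through the restricted isometry property. For frequency deviation $f_{\rm dev}$ and duration $T$, their bound guarantees recovery of every signal with up to a constant times $\sqrt{f_{\rm dev}T}$ tones. They observed that typical signals with many more tones are recovered, and they described a tradeoff between preserving the folded spectra and suppressing aliasing. This leaves two questions. How many tones can a modulated clock typically resolve, and how much modulation does it need?

The benchmark for the first question is one measurement per tone [3]. Basis pursuit falls well short of it. Chen et al. [4] recently proved that random Fourier sampling and several deterministic designs have the Gaussian phase transition, which is about $0.458$ tones per sample at half the Nyquist rate.

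The benchmark can be reached by message passing with band-diagonal, or *spatially coupled*, matrices. Krzakala et al. [5] discovered this, and Donoho, Javanmard and Montanari [6] proved it for matrices with independent Gaussian entries. Takeuchi [7] extended it to orthogonally invariant random blocks. These matrices do not describe samplers. Javanmard and Montanari [8] therefore replaced instantaneous samples, which weight all frequencies equally, by random Gabor coefficients. Their evidence was numerical.

We prove that a modulated clock already provides spatial coupling, with instantaneous samples and no randomness in the sampler. Shallow modulation makes a tone interfere mainly with tones that fold near it. Aperiodic modulation spreads this interference over many bins. Decoding can then start at the guard bands and move through the folded spectrum. Thus the structure of the aliasing helps recovery, and there is no minimum depth of modulation.

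Section II describes the clocks and the decoder. In Section III, we discuss uniform and random sampling and state the main results. Section IV establishes two properties of the aliased spectra, which are used in Section V to analyze the decoder. Section VI gives explicit clocks. The longer proofs are in the appendices.

## II. BACKGROUND INFORMATION

We measure time in nominal clock periods and use complex signals, so a Nyquist zone has width one. Write $e(u)=e^{2\pi iu}$. A *clock* of rate $\lambda\in(0,1]$ is a sequence $0=t_0<t_1<\cdots$ with bounded gaps $g_k=t_{k+1}-t_k$ and $k/t_k\to\lambda$. For an integer duration $T$, we keep the $K$ samples with $t_k\le T-1$. The clock stays fixed as $T\to\infty$.

Fix the number of zones $Z$ and a guard fraction $\gamma\in(0,1)$. With $a=\lceil\gamma T\rceil$, let

$$\Lambda=\{0,\dots,ZT-1\},\qquad \Omega=\{zT+j:\ 0\le z<Z,\ a\le j<T\},\qquad N=|\Omega|.$$

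The signal has a coefficient $x_n$ at each frequency $n/T$, $n\in\Omega$. We observe

$$y=\Phi x+\sigma w,\qquad \Phi=(\varphi_n)_{n\in\Omega},\qquad \varphi_n=K^{-1/2}\big(e(nt_k/T)\big)_{0\le k<K},$$

where $w$ is standard complex Gaussian. Put $\delta=\lambda/Z$ and assume $\delta<1$. Then $K/N\to\delta/(1-\gamma)$.

**Definition 1:** Let $0<\kappa\le1/2$. A clock is *$\kappa$-shallow* if there are integers $0=\bar t_0<\bar t_1<\cdots$ such that $|g_k-(\bar t_{k+1}-\bar t_k)|\le\kappa$ for all $k$, and $\bar t_{k+1}-\bar t_k=1$ outside a set of indices of upper density at most $\kappa$.

The main case is $\bar t_k=k$ and $\lambda=1$. It includes the rising zero crossings of $\sin(2\pi t+\theta(t))$ when $\theta(0)=0$, $|\theta'|\le\pi\kappa$ and $\theta(t)=o(t)$. The general definition also lets the clock pause occasionally.

A *local weight* is a sequence $F_k=F(g_{k-r},\dots,g_{k+r})$, where $r$ is fixed, $F$ is continuous and complex-valued, and $g_k=g_0$ for $k<0$. Put $\widehat F(n)=K^{-1}\sum_{k<K}F_k\,e(-nt_k/T)$.

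**Definition 2:** A clock is *line-free* if every local weight satisfies

$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\ \max_J\sum_{n\in J\setminus\{0\}}|\widehat F(n)|^2=0,$$

where $J$ ranges over intervals in $(-ZT,ZT)$ of length at most $\epsilon T$.

For $F=1$, this says that no narrow band carries a fixed amount of a tone's aliased energy. The following criterion is a deterministic relative of the alias-free condition of Shapiro and Silverman [9]. Its proof is in Appendix 1.

**Theorem 1:** Let $g$ be a random variable with finitely many positive values. Suppose every finite word occurs among the gaps of a clock with the same limiting frequency as in independent copies of $g$. If $\mathbb E\,e(\alpha g)\ne1$ for $0<|\alpha|\le Z$, then the clock is line-free. For $Z=1$ and integer gaps, it suffices to check $0<|\alpha|\le1/2$.

The coefficients $x_n$ are independent copies of a non-Gaussian, circularly symmetric variable $X$ of known law, with $P=\mathbb E|X|^2\in(0,\infty)$. Consider the scalar channel $Y=X+\sqrt\tau W$, with $W$ standard complex Gaussian. We assume that $\operatorname{Var}(X\mid Y=u)$ is bounded uniformly in $u$ and locally uniformly in $\tau>0$. This holds for every bounded $X$. It also holds for the Bernoulli–Gaussian law, under which $X$ is Gaussian with probability $\rho$ and zero otherwise. Define

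$$\eta_\tau(u)=\mathbb E[X\mid Y=u],\quad m(\tau)=\mathbb E|X-\eta_\tau(Y)|^2,\quad I(\tau)=I(X;Y),\quad \frac1{h(\tau)}=\frac1{m(\tau)}-\frac1\tau .$$

If $\Sigma$ denotes the real $2\times2$ posterior covariance, the standard identities [10], [11] read

$$I'=-m/\tau^2,\qquad \nabla\eta_\tau=2\Sigma/\tau,\qquad m'=2\,\mathbb E\operatorname{tr}\Sigma^2/\tau^2. \tag{1}$$

Hence $\eta_\tau$ is Lipschitz and $m'\ge m^2/\tau^2$. Equality would make $\Sigma$ constant and $X$ Gaussian. Thus $h'>0$ and $0<h<P$.

A *profile* is a finitely supported function $v:\mathbb Z\to[0,\infty)$. We associate with it

$$B(v)=\sum_nv_n\varphi_n\varphi_n^*,\quad C(v)=\sigma^2\mathrm{Id}+B(v),\quad R_{np}(v)=\varphi_n^*C(v)^{-1}\varphi_p,\quad \tau_n(v)=\frac1{R_{nn}(v)}-v_n .$$

Our decoder is orthogonal approximate message passing [12], [13] with one variance per bin. Start from $r^0=0$ and $v^0=P1_\Omega$. For $n\in\Omega$, put $\tau_n^\ell=\tau_n(v^\ell)$ and $\alpha_n^\ell=m(\tau_n^\ell)/\tau_n^\ell$, and compute

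$$\tilde x_n^\ell=r_n^\ell+\frac{\varphi_n^*C(v^\ell)^{-1}(y-\Phi r^\ell)}{R_{nn}(v^\ell)},\qquad \hat x_n^\ell=\eta_{\tau_n^\ell}(\tilde x_n^\ell),$$

$$r_n^{\ell+1}=\frac{\hat x_n^\ell-\alpha_n^\ell\tilde x_n^\ell}{1-\alpha_n^\ell},\qquad v_n^{\ell+1}=h(\tau_n^\ell). \tag{2}$$

The profiles $v^\ell$ vanish outside $\Omega$ and can be computed before any data arrive. Each iteration then solves one linear system and applies a scalar function to each bin.

## III. UNIFORM, RANDOM AND MODULATED SAMPLING

With uniform sampling, the $Z$ aliases of a bin have identical columns and therefore identical posterior means. The error per bin is at least $(1-1/Z)P$, even without noise.

A modulation of fixed period does not remove this floor. Suppose $t_{k+q}=t_k+q$ and $q$ divides $T$, and use all samples in $[0,T)$. Columns in different residue classes modulo $T/q$ are orthogonal, and each class spans at most $q$ dimensions. If $Z(1-\gamma)>1$, a Bernoulli–Gaussian signal has more than $q$ tones in a positive fraction of the classes. Some aperiodicity is therefore necessary.

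At the other extreme, take orthogonal rows with a uniformly random row space. Message passing then follows the scalar recursion [12], [13]

$$\tau\leftarrow\sigma^2+(1/\delta-1)h(\tau), \tag{3}$$

which stops at its *largest* fixed point. For the error to vanish with the noise, one needs $\delta\ge\sup_\tau m(\tau)/\tau$. This barrier was observed numerically for random sample times in [8].

The fixed points of (3) are the critical points of

$$\Psi(\tau)=\Gamma(\tau)+\delta\log\Big(1+\frac{h(\tau)}{\delta\sigma^2}\Big),\qquad \Gamma(\tau)=I(\tau)-\log\Big(1+\frac{h(\tau)}\tau\Big).$$

Indeed, (1) gives

$$\Gamma'=-\frac{h'}{h+\tau},\qquad \Psi'=h'\Big(\frac1{\sigma^2+h/\delta}-\frac1{h+\tau}\Big). \tag{4}$$

So $\Psi$ has global minimizers, all in $[\sigma^2,\sigma^2+(1/\delta-1)P]$. Let $\tau_*$ be the largest one. The replica method predicts that $m(\tau_*)$ is the error of the optimal estimator for such random matrices, with no limit on computation [14]. Our main result is that a shallow clock attains this value with the decoder (2).

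**Theorem 2:** Fix the law of $X$ and the parameters $Z,\gamma,\lambda$, and let $\sigma,\varepsilon>0$. There is $\kappa_0>0$ such that every line-free, $\kappa_0$-shallow clock of rate $\lambda$ has the following properties.

(i) For every sufficiently large fixed $\ell$,
$$\limsup_{T\to\infty}N^{-1}\mathbb E\|\hat x^\ell-x\|^2\le m(\tau_*)+\varepsilon .$$

(ii) If $\Psi$ has a unique minimizer, which is the case for all but countably many $\sigma$, then
$$\liminf_{T\to\infty}N^{-1}\mathbb E\|\mathbb E[x\mid y]-x\|^2\ge m(\tau_*)-\varepsilon .$$

For low noise, let $d=\limsup_{\tau\to0}m(\tau)/\tau$ be the upper MMSE dimension of $X$. We have $d\le\mathbb P(X\ne0)$. To see this, apply the estimator $Y1\{|Y|>c\sqrt\tau\}$, and let $\tau\to0$ and then $c\to\infty$.

**Theorem 3:** Suppose $d<\delta$, and let $\varepsilon>0$. There are $\kappa_0,\sigma_0>0$ such that every line-free, $\kappa_0$-shallow clock of rate $\lambda$ satisfies

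$$\limsup_{T\to\infty}N^{-1}\mathbb E\|\hat x^\ell-x\|^2\le\Big(\frac{\delta d(1-d)}{\delta-d}+\varepsilon\Big)\sigma^2$$

for all $0<\sigma\le\sigma_0$ and all $\ell\ge\ell_0+c\log(1/\sigma)$. The constants $\ell_0$ and $c$ may depend on the clock, but not on $\sigma$.

For $\lambda=1$, the theorem applies whenever $\rho=\mathbb P(X\neq0)<1/Z$. The expected number of tones is asymptotic to $\rho Z(1-\gamma)K$, which can be any fraction of $K$ less than one. No linear measurement scheme does better for the Bernoulli–Gaussian law. With $(1+\varepsilon)K$ tones, at least $\varepsilon K$ Gaussian directions are unobserved even when the support is known.

## IV. FOLDING AND SPREADING OF ALIASED SPECTRA

By the Sherman–Morrison formula, $1/\tau_n(v)=\varphi_n^*(C(v)-v_n\varphi_n\varphi_n^*)^{-1}\varphi_n$. Thus $\tau_n(v)$ does not depend on $v_n$, and it is nondecreasing in $v$ and in $\sigma$. With the Cauchy–Schwarz inequality, we also obtain

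$$\sigma^2\le\tau_n(v)\le\sigma^2+\sum_{p\ne n}v_p|\varphi_n^*\varphi_p|^2. \tag{5}$$

Since $v^1\le v^0$, both $v^\ell$ and $\tau^\ell$ are nonincreasing in $\ell$.

Let $M_{np}=R_{np}/R_{nn}$ for $p\ne n$ and $M_{nn}=0$, and define the shift $(S^sv)_n=v_{n+s}$. Then

$$\frac{\partial\tau_n}{\partial v_p}=|M_{np}|^2,\qquad \frac{\partial\log\det C}{\partial v_n}=\frac1{v_n+\tau_n},\qquad \tau_{n+s}(v)=\tau_n(S^sv). \tag{6}$$

The first two identities follow by differentiation. The third holds because one diagonal unitary matrix maps every $\varphi_n$ to $\varphi_{n+1}$.

Call a profile *zone-monotone* if it is supported in $\Lambda$, takes values in $[0,P]$, and is nondecreasing in each zone. The first lemma says that, at coarse resolution, a shallow clock folds like a uniform one.

**Lemma 1:** For a $\kappa$-shallow clock and all large $T$:

(a) $\|B(1_\Lambda)\|\le C_0$, where $C_0\ge1/\delta$ depends only on $Z,\lambda$.

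(b) $\sum_{p\in\Omega}|\varphi_n^*\varphi_p|^2\le1/\delta+C_1\kappa$ for all $n$, where $C_1$ depends only on $Z,\lambda,\gamma$.

(c) Let $f$ have bounded first and second derivatives on $[0,\infty)$, and let $\epsilon>0$. If $\kappa$ is small enough in terms of $f,\epsilon,P,Z,\lambda$, then every zone-monotone $v$ satisfies
$$\Big|\operatorname{tr}f(B(v))-\lambda\sum_{0\le j<T}f\Big(\lambda^{-1}\sum_zv_{zT+j}\Big)\Big|\le\epsilon T .$$

*Proof.* Let $b\ge0$ be smooth with compact support. Put $b_T(n)=b(n/T)$ and $\check b(t)=\int b(u)e(ut)\,du$. Poisson summation gives

$$B(b_T)_{kl}=\frac TK\sum_{\nu\in\mathbb Z}\check b(t_k-t_l+\nu T)=\frac TK(L+E+E')_{kl}. \tag{7}$$

Here $L_{kl}=\check b(\bar t_k-\bar t_l)$, $E_{kl}=\check b(t_k-t_l)-L_{kl}$, and $E'$ collects the terms with $\nu\ne0$.

The differences $t_k-t_l$ and $\bar t_k-\bar t_l$ differ by at most $\kappa|\bar t_k-\bar t_l|$. Since $\check b$ is a Schwartz function, Schur's test gives $\|E\|\le C_b\kappa$. The points $t_k+\nu T$ are $1/2$-separated, so $\sum_{k,l}|E'_{kl}|\le C_b$. Finally, $L$ is a principal submatrix of the convolution operator $\mathcal L$ on $\ell^2(\mathbb Z)$ with symbol $b^\flat(u)=\sum_{z\in\mathbb Z}b(u+z)$.

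Taking $b\ge1_{[0,Z]}$ proves (a). For (b), take $b=1$ on each interval $[z+\gamma,z+1]$, $0\le z<Z$, with $b^\flat\le Z$. The sum in (b) is at most $\varphi_n^*B(b_T)\varphi_n\le(T/K)(Z+C_b\kappa+C_b/K)$.

For (c), let $\Pi$ be the coordinate projection onto $\{\bar t_k:k<K\}$. This set consists of at most $(\kappa+o(1))K$ runs of consecutive integers. Hence $\|(\mathrm{Id}-\Pi)\mathcal L\Pi\|_F^2\le C_b\kappa K$. Expanding $f$ to second order at each eigenvalue of $L/\lambda$, as in [15], gives

$$\Big|\operatorname{tr}f(L/\lambda)-K\int_0^1f(b^\flat/\lambda)\Big|=\big|\operatorname{tr}f(L/\lambda)-\operatorname{tr}\Pi f(\mathcal L/\lambda)\Pi\big|\le\frac{\|f''\|_\infty}{2\lambda^2}\|(\mathrm{Id}-\Pi)\mathcal L\Pi\|_F^2 .$$

The map $B\mapsto\operatorname{tr}f(B)$ is Lipschitz in trace norm. So the estimate in (c) holds for $b_T$, with error $O_b(\kappa T)+o(T)$, whenever $b$ is supported in $(0,Z)$. Both terms in (c) are $\|f'\|_\infty$-Lipschitz in $\|v\|_1$. For any $\epsilon'>0$, one finite family of such functions $b$ approximates all zone-monotone profiles within $\epsilon'T$ in that norm. This proves (c). □

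The second lemma says that, at fine resolution, the aliases remain spread out after the filtering in (2). Let $\mathcal V_H$ be the set of profiles supported in $\Lambda$, with values in $[0,P]$ and total variation at most $H$.

**Lemma 2:** For a shallow line-free clock and fixed $\sigma,H$,

$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\ \sup\sum_{p\in J}|M_{np}(v)|^2=0 .$$

The supremum is over $v\in\mathcal V_H$, $n\in\Lambda$ and intervals $J\subset\Lambda$ of length at most $\epsilon T$.

*Proof.* The matrix $R$ is Hermitian and $R_{nn}\ge(\sigma^2+PC_0)^{-1}$, so it suffices to bound $\sum_{p\in J\setminus\{n\}}|R_{pn}|^2$. Approximate $1/(\sigma^2+u)$ uniformly on $[0,PC_0]$ by a polynomial. Through its level sets, $v$ is a nonnegative combination of indicators of intervals, with total weight at most $H$. It therefore suffices to bound $\sum_{p\in J\setminus\{n\}}|\varphi_p^*\chi|^2$ for vectors

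$$\chi=B(1_{J_r})\cdots B(1_{J_1})\varphi_n,$$

where $r$ is fixed and the $J_i\subset\Lambda$ are arbitrary intervals.

Write $\varphi_nF$ for the entrywise product with a local weight. We claim that for each $r$ and $\epsilon'>0$ there is a finite family of local weights such that, for large $T$, every such $\chi$ lies within $\epsilon'$ of some $\varphi_nF$ with $F$ in the family. Since $\varphi_p^*(\varphi_nF)=\widehat F(p-n)$, the lemma then follows from Definition 2 and Lemma 1(a).

For $r=0$, take $F=1$. For the inductive step, consider

$$B(1_{J_r})(\varphi_nF)=\sum_{p\in J_r}\widehat F(p-n)\varphi_p .$$

From a finite family, choose a smooth $b:\mathbb R\to[0,1]$, supported in $(0,Z)$, such that $b_T=1_{J_r}$ outside two intervals of length $\epsilon T$. Replacing $1_{J_r}$ by $b_T$ changes the vector by $c\varphi_n$, with $|c|\le\sup|F_k|$, plus a remainder. By Definition 2 and Lemma 1(a), the remainder is uniformly small when $\epsilon$ is small.

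By (7), up to a vector of norm $o(1)$, the $k$th entry of $B(b_T)(\varphi_nF)$ is

$$\varphi_n(k)\,\lambda^{-1}\sum_l\check b(t_k-t_l)\,e\big(-\tfrac nT(t_k-t_l)\big)F_l .$$

Truncate the sum to a bounded range of $l-k$, and round $n/T$ and $c$ to finite nets. The errors are uniformly small. Apart from boundedly many entries at the ends, the factor multiplying $\varphi_n(k)$ is now one of finitely many local weights. □

In particular, $\max_{n,p\in\Lambda}|M_{np}(v)|\to0$ uniformly on $\mathcal V_H$. Moreover, if $v\in\mathcal V_H$ is supported in $\Omega$ and $0\le s\le a$, integrating (6) from $v$ to $S^sv$ gives

$$|\tau_{n+s}(v)-\tau_n(v)|\le H\sup_{v'\in\mathcal V_H}\ \max_{J\subset\Lambda,\ |J|\le s}\ \sum_{p\in J}|M_{np}(v')|^2 . \tag{8}$$

Thus $\tau_n(v)$ is asymptotically equicontinuous as a function of $n/T$.

## V. ANALYSIS OF MESSAGE PASSING

We first need to know that the profiles $v^\ell$ describe the actual errors. Results of this kind, called state evolution, are known for several structured matrices [4], [16], [17], [18]. Here the variances depend on the bin, and Lemma 2 supplies no rate of decay for the matrix entries. Appendix 2 gives a proof that allows both.

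**Theorem 4:** Fix a shallow line-free clock, $\sigma>0$ and $\ell$. Then

$$\mathbb E\|\hat x^\ell-x\|^2=\sum_{n\in\Omega}m(\tau_n^\ell)+o(N).$$

With $V^\ell=\operatorname{diag}(v^\ell_n)_{n\in\Omega}$, any deterministic matrices $A,A'$ of bounded norm satisfy

$$\mathbb E\|A(x-r^\ell)+A'w\|^2=\operatorname{tr}AV^\ell A^*+\operatorname{tr}A'A'^*+o(N). \tag{9}$$

The central step is to show that the recursion cannot stall above $\tau_*$. We slide a stalled profile across the guard band and estimate the change of a potential in two ways. The idea of shifting a profile inside a potential comes from the theory of coupled recursions [6], [19]. Here it is applied directly to the log-determinant of the sampler, for which no coupling kernel is available.

**Theorem 5:** For $\sigma,\varepsilon>0$ there is $\kappa_0>0$ with the following property. For every line-free, $\kappa_0$-shallow clock of rate $\lambda$ there is $\ell_0$ such that, for all large $T$,

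$$\max_{n\in\Omega}\tau_n^\ell\le\tau_*+\varepsilon\qquad(\ell\ge\ell_0).$$

*Proof.* Put $v_*=h(\tau_*)$ and

$$\Delta=\min\{\Psi(\tau)-\Psi(\tau_*):\ \tau_*+\varepsilon\le\tau\le\sigma^2+PC_0+\varepsilon\}>0 .$$

Choose $\kappa_0$ so that Lemma 1(c) holds for $f(u)=\log(1+u/\sigma^2)$ with error $\gamma\Delta T/8$. Let $\epsilon=\Delta v_*^2/(4ZP)$.

*Step 1: a nearly stalled profile.* Set $u^0=v^0$. For $n\in\Omega$, let $u_n^{\ell+1}$ be the maximum of $h(\tau_p(u^\ell))$ over the bins $p\in\Omega$ in the zone of $n$ with $p\le n$. Put $u^{\ell+1}=0$ outside $\Omega$. These profiles are zone-monotone, so they lie in $\mathcal V_{2ZP}$. By induction, $v^\ell\le u^\ell$ and $u^{\ell+1}\le u^\ell$.

By (8) and Lemma 2, there is a set of boundedly many bins with the following property: each $n\in\Omega$ has a member $n'$ with $|\tau_n(u^\ell)-\tau_{n'}(u^\ell)|\le\epsilon/3$ for all $\ell$. The sum of $\tau_{n'}(u^\ell)$ over this set is bounded and nonincreasing in $\ell$. It therefore drops by at most $\epsilon/3$ at some step $\ell<\ell_0$, where $\ell_0$ does not depend on $T$. At that step, $\tau_n(u^\ell)\le\tau_n(u^{\ell+1})+\epsilon$ throughout $\Omega$.

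Write $u=u^{\ell+1}$. Wherever $u$ increases, $u_n=h(\tau_n(u^\ell))$. Hence

$$u_n>u_{n-1}\quad\Longrightarrow\quad h^{-1}(u_n)\le\tau_n(u)+\epsilon . \tag{10}$$

*Step 2: sliding barely increases the potential.* For $0\le s\le a$, define zone-monotone profiles

$$\omega^s_{zT+j}=\max\{v_*,\ u_{zT+\min(j+s,\,T-1)}\}\qquad(0\le z<Z,\ 0\le j<T).$$

They are nondecreasing in $s$, and $\|\omega^s-\omega^{s-1}\|_1\le ZP$. Because $u$ vanishes on the guard bands, $\omega^s\ge S^su$ on all of $\mathbb Z$.

Suppose $\omega_n^s>\omega_n^{s-1}$. Then $\omega^s_n=u_{n+s}>u_{n+s-1}$. By (10), (6) and monotonicity,

$$h^{-1}(\omega_n^s)\le\tau_{n+s}(u)+\epsilon=\tau_n(S^su)+\epsilon\le\tau_n(\omega^s)+\epsilon .$$

Let $\omega$ lie on the segment from $\omega^{s-1}$ to $\omega^s$. By (6) and Lemma 2, $\tau_n(\omega^s)-\tau_n(\omega)\le ZP\sup|M_{np}|^2=o(1)$. So, for large $T$, every coordinate that moves satisfies $h^{-1}(\omega_n)\le\tau_n(\omega)+2\epsilon$.

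Define

$$U(\omega)=\log\det\big(\mathrm{Id}+B(\omega)/\sigma^2\big)+\sum_{n\in\Lambda}\Gamma(h^{-1}(\omega_n)).$$

By (4) and (6), every moving coordinate has

$$\frac{\partial U}{\partial\omega_n}=\frac1{\omega_n+\tau_n(\omega)}-\frac1{\omega_n+h^{-1}(\omega_n)}\le\frac{2\epsilon}{v_*^2}.$$

Integrating over the $a$ segments gives

$$U(\omega^a)-U(\omega^0)\le2\epsilon aZP/v_*^2=a\Delta/2 . \tag{11}$$

*Step 3: evaluation by folding.* By Lemma 1(c), $U(\omega)$ is within $\gamma\Delta T/8$ of $\sum_{j<T}\Theta\big((\omega_{zT+j})_z\big)$, where

$$\Theta(c)=\lambda\log\Big(1+\frac{\sum_zc_z}{\lambda\sigma^2}\Big)+\sum_z\Gamma(h^{-1}(c_z))\ \ge\ \sum_z\Psi(h^{-1}(c_z)).$$

The inequality follows from concavity of the logarithm and $\lambda=Z\delta$. It is an equality when all $c_z$ agree.

Passing from $\omega^0$ to $\omega^a$ removes $a$ terms with argument $(v_*,\dots,v_*)$. It adds $a$ terms with argument $(h(\bar\tau_z))_z$, where $h(\bar\tau_z)=\max\{v_*,u_{zT+T-1}\}$. The other terms are only reindexed. Together with (11) and $a\ge\gamma T$, this gives

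$$\sum_z\big(\Psi(\bar\tau_z)-\Psi(\tau_*)\big)\le\Delta/2+\Delta/4<\Delta .$$

Each summand is nonnegative, and $\bar\tau_z\le\sigma^2+PC_0$ by (5). Therefore $\bar\tau_z<\tau_*+\varepsilon$ for every $z$. Finally, $h(\tau_n^\ell)=v_n^{\ell+1}\le u_n<h(\tau_*+\varepsilon)$, and later iterates are no larger. □

Theorems 4 and 5 prove Theorem 2(i), since $m$ is continuous and increasing. Part (ii) is proved in Appendix 3.

*Proof of Theorem 3.* Choose $d<d'<\delta$ and $\tau_0>0$ such that $m(\tau)\le d'\tau$ on $(0,\tau_0]$. Then $h(\tau)\le d'\tau/(1-d')$ on that interval.

As $\sigma\to0$, (1) gives $\Psi(\sigma^2)\le d'\log(1/\sigma^2)+O(1)$. On the other hand, $\Psi(\tau)\ge\delta\log(1/\sigma^2)-O(1)$ uniformly for $\tau\ge\tau_0/2$. So $\tau_*<\tau_0/2$ at some noise level $\sigma_0<1$.

Apply Theorem 5 at $\sigma_0$. By monotonicity in $\sigma$, the numbers $\theta_\ell=\max_n\tau_n^\ell$ are at most $\tau_0$ for all $\ell\ge\ell_0$ and $\sigma\le\sigma_0$. For these $\ell$, (5) and Lemma 1(b) give

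$$\theta_{\ell+1}\le\sigma^2+q\theta_\ell,\qquad q=\Big(\frac1\delta-1+C_1\kappa_0\Big)\frac{d'}{1-d'} .$$

For small $\kappa_0$ we have $q<1$. By Theorem 4, the limiting error is at most $d'\big(\sigma^2/(1-q)+q^{\ell-\ell_0}\tau_0\big)$. As $d'\downarrow d$ and $\kappa_0\downarrow0$, the constant $d'/(1-q)$ tends to $\delta d(1-d)/(\delta-d)$. □

## VI. APPLICATION TO EXPLICIT CLOCKS

Concatenate the expansions of $1,2,3,\dots$ in base $c$. In the resulting Champernowne sequence, every word of length $r$ has frequency $c^{-r}$ [20].

First take $c=2$ and $0<\kappa<1/(2Z)$. Let $g_k=1-\kappa$ or $1+\kappa$ according to the $k$th digit. This is an NYFR clock with continuous-phase frequency-shift keying, whose control sequence runs at the sampling rate. We have

$$|\mathbb E\,e(\alpha g)|=|\cos2\pi\kappa\alpha|<1\qquad(0<|\alpha|\le Z).$$

The clock is therefore line-free, and Theorems 2 and 3 apply for every sufficiently small $\kappa>0$. Independent fair digits also work, almost surely.

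As an example, take two zones, $\gamma=0.01$ and $\rho=0.49$. The clock stably recovers about $0.97K$ tones from $K$ samples. The basis pursuit threshold at half the Nyquist rate is about $0.458K$ [4].

A second construction needs no guard bands inside the spectrum. Take $Z=1$ and a rational $\lambda\in(0,1)$. Choose a large $c$ for which $c(1/\lambda-1)$ is an integer. Let $g_k=1+c(1/\lambda-1)$ when the $k$th digit is zero, and $g_k=1$ otherwise. This clock has rate $\lambda$, is $1/c$-shallow, and is line-free by Theorem 1.

Now $\Omega$ is one contiguous band, sampled in bursts at $1/(1-\gamma)$ times its Nyquist rate. Theorem 3 gives stable recovery with $K/N$ arbitrarily close to $d$. This achieves the rate sought in [8] with deterministic instantaneous samples, at the cost of a fast clock during the bursts.

## VII. CONCLUSION

A shallow, line-free modulation preserves the folded structure of the spectrum at coarse resolution and spreads aliases at fine resolution. Together with guard bands, these properties make message passing asymptotically Bayes-optimal and allow stable recovery at one sample per tone.

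The results concern mean-square error for bin-centered random signals of known law, and they are not uniform over all sparse signals. We have not quantified $\kappa_0$, the number of iterations or the required duration. The periodic chirp and sinusoidal modulations used in [1] are not covered, and Section III shows that a fixed period can cause an error floor.

## APPENDIX 1: PROOF OF THEOREM 1

Expectations in this appendix refer to independent gaps, so $\lambda=1/\mathbb Eg$. Fix a local weight $F$ and $\alpha\in[-Z,Z]$. Put $c=\lambda\mathbb EF$, and let $\mu$ be the $T$-periodic extension of the measure $\sum_{k<K}F_k\delta_{t_k}-c\,dt$ on $[0,T)$.

As in Gallagher's lemma [21], apply Parseval's identity to $s\mapsto L^{-1}\int_{[s,s+L)}e(-\alpha(t-s))\,d\mu(t)$. This gives

$$\sum_{n\ne0,\ |n/T-\alpha|\le1/(2L)}|\widehat F(n)|^2\le\frac{C}{T}\int_0^T\Big|\frac1L\int_{[s,s+L)}e(-\alpha t)\,d\mu(t)\Big|^2ds . \tag{12}$$

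Define

$$F'_k=F_k-c\int_0^{g_k}e(-\alpha t)\,dt,\qquad A_k=\frac1q\sum_{0\le i<q}F'_{k+i}\,e(-\alpha t_{k+i}).$$

Away from the ends of $[0,T]$, the inner integral in (12) equals $\sum_{t_k\in[s,s+L)}A_k+O(q)$. The number $|A_k|^2$ is a function of finitely many neighboring gaps, so its average over $k$ tends to $\mathbb E|A_0|^2$. By Cauchy–Schwarz, the upper limit of (12) is at most $C(\mathbb E|A_0|^2+q^2/L^2)$.

For $i\ge2r+1$, independence gives

$$\mathbb E\big[F'_i\overline{F'_0}\,e(-\alpha(t_i-t_0))\big]=c'\,\big(\mathbb E\,e(-\alpha g)\big)^{i-2r-1},$$

where $c'$ does not depend on $i$. If $\alpha=0$, then $\mathbb EF'=0$ and so $c'=0$. Otherwise the geometric sequence has bounded partial sums. In both cases $\mathbb E|A_0|^2=O(1/q)$.

Taking $q$ and then $L$ large shows that every $\alpha$ has a neighborhood with arbitrarily small limiting energy. Compactness of $[-Z,Z]$ gives Definition 2. For integer gaps, $\widehat F$ has period $T$, which gives the last assertion. □

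## APPENDIX 2: PROOF OF THEOREM 4

*Step 1: the error recursion.* Put $q^\ell=x-r^\ell$ and $\zeta^\ell=\tilde x^\ell-x$. Restrict $R$ and $M^\ell=M(v^\ell)$ to $\Omega$. Let $R_0$ be the diagonal part of $R(v^\ell)$, and let $Q^\ell=R_0^{-1}\Phi^*C(v^\ell)^{-1}$. Then

$$\zeta^\ell=M^\ell q^\ell+\sigma Q^\ell w,\qquad q_n^{\ell+1}=f_n^{\ell+1}(\zeta_n^\ell,x_n). \tag{13}$$

Here $f(\zeta,x)=x-\tilde\eta(x+\zeta)$ and $\tilde\eta(u)=(\eta_\tau(u)-\alpha u)/(1-\alpha)$, with the parameters of bin $n$. By (5) and Lemma 1(a), the matrices have bounded norms and the functions are uniformly Lipschitz.

By (6), $\sum_{n\in\Lambda}|\tau_{n+1}(v)-\tau_n(v)|$ is at most a constant times the total variation of $v$, for $0\le v\le P1_\Omega$. So each $v^\ell$ has bounded variation, and Lemma 2 shows that the entries of $M^\ell$ tend to zero uniformly. Suppressing $\ell$, direct expansion gives

$$MVM^*+\sigma^2QQ^*=R_0^{-1}RR_0^{-1}-R_0^{-1}RV-VRR_0^{-1}+V. \tag{14}$$

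This matrix has diagonal $\tau^\ell$ and uniformly vanishing off-diagonal entries.

Identify $\mathbb C$ with $\mathbb R^2$. When $f_n^{\ell+1}$ is evaluated at independent $(\sqrt{\tau_n^\ell}W,X)$, it is circularly symmetric and

$$\mathbb Ef=0,\qquad\mathbb E\,\partial_\zeta f=0,\qquad\mathbb E|f|^2=v_n^{\ell+1}. \tag{15}$$

The second identity follows from (1) and $\mathbb E\Sigma=(m/2)\mathrm{Id}$. The third is the computation $(m-2\alpha m+\alpha^2\tau)/(1-\alpha)^2=h$.

*Step 2: smoothing.* Write $x_n=\chi(\xi_n)$, where the $\xi_n$ are independent planar Gaussians and $\chi$ commutes with rotations. Choose a smooth, compactly supported $\chi_\epsilon$ that commutes with rotations and is within $\epsilon$ of $\chi$ in Gaussian $L^2$.

In $f$, replace $\chi$ by $\chi_\epsilon$, and mollify $\tilde\eta$ radially at scale $\epsilon$. By Gaussian integration by parts, the mean of the new $\zeta$-Jacobian is $O(\epsilon)$. It commutes with rotations, so it is multiplication by a complex number $c$. Subtract $c\zeta$ and rescale by a factor $1+O(\epsilon)$, so that (15) holds exactly. Likewise, replace $q_n^0$ by the multiple $f_n^0(\xi_n)$ of $\chi_\epsilon(\xi_n)$ that has variance $P$.

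The new functions differ from the old ones by at most $C\epsilon(1+|\zeta|+|x|)+C|\chi_\epsilon-\chi|$. Their Lipschitz constants in $\zeta$ are bounded independently of $\epsilon$. Running (13) with the same matrices therefore changes each iterate by $O(\epsilon\sqrt N)$ in $L^2$.

We may thus fix $\epsilon$ and assume that the functions $f_n^\ell(\zeta,\xi)$ satisfy (15) and have uniformly bounded first and second derivatives. Letting $\epsilon\to0$ at the end proves the theorem. All iterates are now Lipschitz functions, with bounded constants, of a standard real Gaussian vector $G$ that generates $(\xi,w)$.

We use three standard facts about smooth functions of $G$; see [22], [23].

- **(G1)** $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ and $\mathbb E|F-\mathbb EF|^4\le C\,\mathbb E\|\nabla F\|^4$.
- **(G2)** $\operatorname{Cov}(F,F')=\mathbb E\langle\nabla F(G),\nabla F'(G')\rangle$. Here $G'=\theta G+\sqrt{1-\theta^2}G''$, where $G''$ is an independent copy of $G$ and $\theta$ is uniform on $[0,1]$.
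- **(G3)** Let $F$ be a centered vector of fixed dimension with bounded gradients, and let $F^{\rm g}$ be Gaussian with the same mean and covariance. If $\psi$ has bounded second derivatives, then $|\mathbb E\psi(F)-\mathbb E\psi(F^{\rm g})|\le C\sum_i(\mathbb E\|\nabla^2F_i\|_{\rm op}^2)^{1/2}$. The constant does not depend on the dimension of $G$.

*Step 3: asymptotic normality.* Matrix entries below are real $2\times2$ blocks. Call a random matrix *negligible* if its operator norm is bounded and $\mathbb E\sum_{i,k}|A_{ik}|^4=o(N)$. Each $M^\ell$ is negligible. Let $D^r$ be the block-diagonal matrix with blocks $\partial_\zeta f_n^r(\zeta_n^{r-1},\xi_n)$. Suppose that

$$\|\mathbb ED^r\|_F^2=o(N)\qquad(1\le r\le\ell). \tag{16}$$

Let $u=Aq^\ell+A'w$, where $A$ and $A'$ are deterministic, $A$ is negligible and $A'$ has bounded norm. Define

$$A^s=\frac{\partial u}{\partial q^s}=AD^\ell M^{\ell-1}\cdots D^{s+1}M^s,\qquad L^{r,s}=\frac{\partial\zeta^{r-1}}{\partial q^s}\quad(s<r\le\ell).$$

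We claim that every $A^s$ is negligible. We use induction on $\ell$, so all $L^{r,s}$ may be assumed negligible. Within it we use downward induction on $s$, starting from $A^\ell=A$.

The product rule gives $\nabla A^s=\sum_{r>s}A^r(\nabla D^r)L^{r,s}$. Each $D^r$ is Lipschitz in $G$ for the Frobenius norm, so

$$\|\nabla A^s_{ik}\|^2\le C\sum_{r>s}\sum_l|A^r_{il}|^2|L^{r,s}_{lk}|^2 .$$

The matrix $(|L^{r,s}_{lk}|^2)$ has bounded row and column sums, and hence bounded norm. By (G1),

$$\mathbb E\sum_{i,k}|A^s_{ik}-\mathbb EA^s_{ik}|^4\le C\sum_{r>s}\mathbb E\sum_{i,l}|A^r_{il}|^4=o(N).$$

It remains to bound $\mathbb EA^s=\mathbb E[A^{s+1}D^{s+1}]M^s$. By (16), $\mathbb EA^{s+1}\,\mathbb ED^{s+1}$ has Frobenius norm $o(\sqrt N)$. Expand the blocks as $D_l^r=\sum_{j=1}^4c^r_{lj}E_j$ in a fixed basis. By (G2), the $(i,k)$ block of the remaining covariance term is

$$\sum_{r>s+1}\sum_{j,j'}\mathbb E\sum_lA^r_{il}E_j\,H_{lk}\,L^{r,s+1}_{lk}E_{j'},\qquad H_{lk}=\langle\nabla c^r_{lj}(G),\nabla c^{s+1}_{kj'}(G')\rangle .$$

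Each scalar matrix $H$ has bounded norm, so $\sum H_{lk}^4=O(N)$. The Frobenius norm of the covariance term is therefore bounded by finitely many expressions

$$C\,\mathbb E\Big(\sum_{l,k}H_{lk}^2|L_{lk}^{r,s+1}|^2\Big)^{1/2}\le CN^{1/4}\Big(\mathbb E\sum_{l,k}|L_{lk}^{r,s+1}|^4\Big)^{1/4}=o(\sqrt N).$$

Thus $\|\mathbb EA^s\|_F^2=o(N)$, and the claim follows.

Let $Y_l^s$ denote the argument of $f_l^s$. The chain rule gives

$$\nabla^2u_n=\sum_{s,l}A^s_{nl}\,\nabla^2f_l^s[\nabla Y_l^s,\nabla Y_l^s],\qquad\frac{\partial u_n}{\partial\xi_k}=\sum_sA^s_{nk}\,\partial_\xi f_k^s .$$

Both have operator norm at most $C\sum_s\max_l|A^s_{nl}|$. By the claim, this bound tends to zero in $L^2$, uniformly on a set of $N-o(N)$ indices $n$, which we call *good*.

By (G3) and Gaussian integration by parts, any fixed number of centered good coordinates of such vectors $u$ are asymptotically jointly Gaussian, and independent of any fixed number of the $\xi_k$. All these variables are uniformly sub-Gaussian. A subsequence argument shows that the approximation is uniform over the indices, and that it holds for products of two uniformly Lipschitz test functions that are bounded at the origin.

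*Step 4: covariances.* We prove by induction on $\ell$ that (16) holds together with

$$\|\mathbb Eq^\ell\|^2+\|\operatorname{Cov}(q^\ell)-\tfrac12V^\ell\|_F^2+\|\operatorname{Cov}(q^\ell,w)\|_F^2=o(N). \tag{17}$$

The covariances are real matrices, and they have bounded norms by (G1). The case $\ell=0$ is immediate.

Assume both statements at $\ell$. Then $\|\mathbb E\zeta^\ell\|^2=o(N)$, and $\operatorname{Cov}(\zeta^\ell)$ is within $o(\sqrt N)$ in Frobenius norm of one half of the real form of (14). Apply Step 3 to $\zeta^\ell$ and discard $o(N)$ further indices. For the remaining $n$, the pair $(\zeta_n^\ell,\xi_n)$ is asymptotically distributed as $(\sqrt{\tau_n^\ell}W,\xi_n)$ with independent components. Two distinct such pairs are asymptotically independent.

By (15), this proves (16) at $\ell+1$. It also proves the parts of (17) at $\ell+1$ that concern the mean and the diagonal blocks. The discarded indices contribute $o(N)$, because their variances are bounded and $\|\mathbb E\zeta^\ell\|^2=o(N)$. Pairwise independence shows further that the off-diagonal part $A$ of $\operatorname{Cov}(q^{\ell+1})$ is negligible.

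Now use this matrix itself in Step 3. Put $A'=\operatorname{Cov}(q^{\ell+1},w)$ and $u=Aq^{\ell+1}+A'w$. Then

$$\|A\|_F^2+\|A'\|_F^2=\sum_n\mathbb E\big\langle f_n^{\ell+1}(\zeta_n^\ell,\xi_n),\,u_n-\mathbb Eu_n\big\rangle .$$

Step 3 applies at level $\ell+1$, since it requires only (16). For all but $o(N)$ indices, $(\zeta_n^\ell,u_n-\mathbb Eu_n)$ is asymptotically a centered Gaussian vector independent of $\xi_n$. For such a vector, integration by parts makes the summand linear in $\mathbb E\,\partial_\zeta f_n^{\ell+1}$, which is zero. Every summand is bounded, so the sum is $o(N)$. This completes the induction.

Equation (9) follows from (17). The formula for $\mathbb E\|\hat x^\ell-x\|^2$ follows from the limiting law of $(\zeta_n^\ell,\xi_n)$. □

## APPENDIX 3: PROOF OF THE LOWER BOUND IN THEOREM 2

We integrate the decoder's error to bound the mutual information. This type of argument was used for Gaussian matrices in [24].

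Suppose that we also observe $x'=\sqrt\beta\,x+w'$, where $w'$ is independent standard complex Gaussian noise. Let the denoiser condition on $x_n'$ as well. With $1/\tau'=1/\tau+\beta$, the scalar functions become

$$m_\beta(\tau)=m(\tau'),\qquad I_\beta(\tau)=I(\tau'),\qquad 1/h_\beta(\tau)=1/h(\tau')+\beta .$$

The new denoiser $\eta_{\tau'}\big(\tau'(u/\tau+\sqrt\beta x_n')\big)$ is Lipschitz and commutes with joint rotations. We still have $h_\beta'>0$, (4) and (15). The proofs of Theorems 4 and 5 use only these properties, once $w'_n$ is included in $\xi_n$. Hence Theorem 2(i) holds for each $\beta$.

Write $\mu=1/\sigma^2$. Let $\psi(\beta,\mu)$ be the minimum of the corresponding potential, and let $\tau_*(\beta,\mu)$ be its largest minimizer. The function $\psi$ is locally Lipschitz. At a minimizer, the bracket in (4) vanishes. So, wherever the derivatives exist,

$$\partial_\beta\psi=m_\beta(\tau_*),\qquad\partial_\mu\psi(0,\mu)=\frac{h(\tau_*)}{1+\mu h(\tau_*)/\delta}. \tag{18}$$

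The second formula holds with any minimizer in place of $\tau_*$, and its right side is strictly increasing in that minimizer. The function $\psi(0,\cdot)$ is a minimum of concave functions, so it is differentiable outside a countable set. The minimizer is therefore unique outside that set.

Let $\mathcal I(\beta,\mu)=N^{-1}I(x;y,x')$. The I-MMSE identity [10] gives

$$\partial_\beta\mathcal I=N^{-1}\mathbb E\|x-\mathbb E[x\mid y,x']\|^2,\qquad\partial_\mu\mathcal I(0,\mu)=N^{-1}\mathbb E\|\Phi x-\mathbb E[\Phi x\mid y]\|^2 .$$

Both derivatives lie in $[0,P]$. Take any sequence of line-free clocks of rate $\lambda$ with $\kappa\to0$. Below, upper and lower limits are taken first in $T$ and then along this sequence. By Theorem 2(i) and (18),

$$\limsup\partial_\beta\mathcal I\le\partial_\beta\psi\quad\text{for almost every }\beta. \tag{19}$$

For $\beta=0$, estimate $\Phi x$ by $\Phi r^\ell+BC^{-1}(y-\Phi r^\ell)$, with $B=B(v^\ell)$ and $C=C(v^\ell)$. The error is $\sigma^2C^{-1}\Phi(x-r^\ell)-\sigma BC^{-1}w$. By (9), its mean square is $\operatorname{tr}f(B)+o(N)$, where $f(u)=\sigma^2u/(\sigma^2+u)$.

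Theorem 5 gives $v^\ell\le h(\tau_*+\varepsilon)1_\Omega$ for small $\kappa$ and large $\ell$. Apply monotonicity of $\operatorname{tr}f$ and Lemma 1(c), and let $\varepsilon\to0$. We obtain

$$\limsup\partial_\mu\mathcal I(0,\mu)\le\delta f\big(h(\tau_*)/\delta\big)=\partial_\mu\psi(0,\mu)\quad\text{for almost every }\mu. \tag{20}$$

Both $\mathcal I(0,\mu)$ and $\psi(0,\mu)$ vanish as $\mu\to0$. Integrating (20) with Fatou's lemma gives $\limsup\mathcal I(0,\mu)\le\psi(0,\mu)$.

As $\beta\to\infty$, both $\mathcal I$ and $\psi$ equal $I(1/\beta)+O(1/\beta)$, uniformly in the clock and in $T$. For $\mathcal I$, this follows from $0\le I(x;y\mid x')\le N\mu\,m(1/\beta)\le N\mu/\beta$. For $\psi$, it follows from $h_\beta\le1/\beta$, $\tau_*\ge\sigma^2$ and $0\le I(\tau')-I(1/\beta)\le1/(\beta\tau)$. Integrating (19) over $[\beta,\beta_1]$ and letting $\beta_1\to\infty$ gives $\liminf\mathcal I(\beta,\mu)\ge\psi(\beta,\mu)$.

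Side information cannot increase the minimum error. Therefore, for every $\beta>0$,

$$\liminf N^{-1}\mathbb E\|x-\mathbb E[x\mid y]\|^2\ge\frac{\psi(\beta,\mu)-\psi(0,\mu)}\beta=\frac1\beta\int_0^\beta m_s\big(\tau_*(s,\mu)\big)\,ds .$$

If the minimizer at $\beta=0$ is unique, the right side tends to $m(\tau_*)$ as $\beta\to0$. Since the sequence of clocks was arbitrary, this proves (ii). □
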